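\documentclass[10pt,aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Ein}{\mathbb E_{\rm in}}
\newcommand{\EU}{\mathbb E_U}
\newcommand{\ii}{\mathrm i}
\newcommand{\sth}{\sigma^{\rm th}}
\newcommand{\Preg}{P^{\rm reg}}
\newcommand{\rin}{\rho_{\rm in}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\bchi}{{\bm\chi}}

\begin{document}

\title{Sharp Thermalization Edge and Optimal Coupling in\\
Random-Matrix Quantum Reservoir Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The edge-of-chaos principle holds that a reservoir computes best next to a
dynamical transition. We prove such a statement for $N$-qubit free-fermion
reservoirs kicked by a fixed random-matrix interaction. The reservoir is
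rewound over a window of $T$ independent uniform inputs, with
$2N\le T\le e^{N^{1/3}}$, and has a bounded linear readout of its full
state. As $N\to\infty$, it thermalizes abruptly when the entropy exchanged
over the window reaches $N$ bits. Below this edge it is equivalent, for every
task, to a register with a separate cell for each input. Above it, long-range
memory vanishes. For Gaussian-unitary-ensemble kicks, one coupling at the
edge is asymptotically at least as good as every coupling away from it,
for all tasks that require an input from a fixed fraction of the window ago.
For dephasing kicks this holds for all tasks that require any past input.
At the edge, a product of the current input and $r$ past inputs is learned
with $O([(T/N)\log(T/N)]^{\lceil r/2\rceil})$ shots. For even $r$, no
$N$-qubit reservoir does better on average over these tasks, apart from the
logarithm. Free-fermion reservoirs started in a product state need
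$\Omega([T/(N^2\log T)]^r)$ shots with any linear readout.
\end{abstract}

\maketitle

\paragraph*{Introduction.---}
Quantum reservoir computing (QRC) feeds a time series into a fixed quantum
system and trains a linear readout~\cite{fujii}. As for classical
reservoirs~\cite{bertschinger}, simulations repeatedly find the best
performance near the boundary between regular and thermalizing
dynamics~\cite{pena,xia,kobayashi,cindrak,freiheit}.

Analytical work has concentrated on the two sides of this boundary.
Fully scrambling reservoirs lose their inputs exponentially
fast~\cite{xiong}, and large reservoirs have been described by recursive
kernels~\cite{wang}. Cao, Xia, and Li~\cite{cao} derived exponential
forgetting for the Gaussian unitary ensemble (GUE) under a decorrelation
hypothesis. They also proved that free fermions with two-point readouts miss
a family of product tasks. Between these limits they found a peak
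numerically, and they left open whether there is an optimum common to
different tasks.

Three questions therefore remain. Is there a true transition? Does the same
coupling serve different tasks? How does a reservoir at that coupling
compare with all other reservoirs?

In this Letter, we address these questions for free fermions kicked by a
random-matrix interaction, under the rewinding protocol and with a linear
readout of the full state. We first prove a sharp thermalization transition
and locate it by an entropy balance. We then show, for two families of
kicks and broad classes of tasks, that performance is asymptotically
nondecreasing up to the transition and vanishes beyond it. Finally, we
consider the product tasks of Ref.~\cite{cao} with an even number of past
factors. At the edge, the untrained dynamics comes within a logarithmic
factor of the smallest number of shots that any reservoir can achieve on
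average over these tasks.

The mechanism combines Schumacher compression~\cite{schumacher} with
decoupling~\cite{hayden,dupuis}. Related entropy arguments underlie
hypersensitivity to perturbation~\cite{schack} and coding transitions in
random circuits with boundary dissipation~\cite{lovas}. The decoupling
theorems concern a random unitary that is used once. A reservoir applies the
same unitary $T$ times, and $T$ may far exceed the number of qubits. Our main
technical step is an operator-norm moment estimate that controls this reuse
without a decorrelation hypothesis.

\paragraph*{Quantum reservoir computing.---}
The reservoir consists of an input qubit $A$ and a memory of dimension
$D=2^{N-1}$. The inputs $u_k$ are independent and uniform on $[0,1]$. Each is
written on $A$ as $\rin(u)=|u\rangle\langle u|$, where
$|u\rangle=\sqrt{1-u}\,|0\rangle+\sqrt u\,|1\rangle$, and the state is
updated by
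\begin{equation}
 \rho_k=U[\rin(u_k)\otimes\Tr_A\rho_{k-1}]U^\dagger .
\end{equation}
Under the rewinding protocol~\cite{mujal}, every run starts with the memory
in $|+\rangle^{\otimes(N-1)}$ and processes $u_{k-T},\ldots,u_k$. We write
$\sigma=\Tr_A\rho_{k-1}$ for the memory state before the last input. We write
$\sth$ for the same state when the memory starts instead at infinite
temperature, in $I/D$.

A target $y_k$ is a real function of the inputs in the window, normalized to
mean zero and variance one. Following Ref.~\cite{cao}, it is a lag-$\tau$
innovation target if its average over $u_{k-\tau}$ alone vanishes.

A linear readout is a Hermitian operator $O$. The prediction is the average
outcome of measuring $O$ in $M$ runs, or shots. The performance is one minus
the smallest mean-squared error,
\begin{equation}
 P=1-\inf_{\|O\|\le\Lambda}\Ein\!\left[(y_k-\langle O\rangle)^2
 +\frac{\langle O^2\rangle-\langle O\rangle^2}{M}\right].
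 \label{eq:P}
\end{equation}
Here $\langle O\rangle=\Tr(O\rho_k)$ and $\Ein$ averages over inputs. The
operator-norm bound $\Lambda\ge1$ regularizes the readout. The case
$M=\infty$ describes exact expectation values.

We study the fixed unitary
\begin{equation}
 U=W\,QVQ^\dagger,\qquad
 W=\exp\Big(-\ii\sum_{a=2}^{N}\theta_aZ_a\Big).
 \label{eq:model}
\end{equation}
The free-fermion evolution $W$ has independent angles $\theta_a$, uniform on
$[0,2\pi]$. The kick $V$ is a unitary on all $N$ qubits, and $Q$ is a
Haar-random unitary on the memory. These are drawn once, and $\EU$ denotes
their average. Targets are chosen independently of this draw.

Throughout, $0<\delta\le1/2$ is fixed, $N$ is sufficiently large, and
\begin{equation}
 2N\le T\le\exp(N^{1/3}).
 \label{eq:window}
\end{equation}
We write $\varepsilon$ for any bound of the form $Ce^{-c\sqrt N}$. The
positive constants $C,c$ depend only on $\delta$ and on the task degree $r$
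introduced below.

\paragraph*{Thermalization edge: a sharp transition.---}
For input $u$, the kick acts on the memory through the Kraus operators
$K_i(u)=\langle i|V|u\rangle$, $i=0,1$. Their span $\mathcal K$ has dimension
at most four. We regard its elements as vectors $|K)$ with inner product
$\tr(K^\dagger K')$, where $\tr$ is the normalized trace. Then
\begin{equation}
 \chi(u)=\sum_i|K_i(u))(K_i(u)|
\end{equation}
is a density matrix. It is the record that one input leaves on the memory.

An ideal \emph{register} would keep every record in its own cell,
\begin{equation}
 \bchi=\chi(u_{k-1})\otimes\cdots\otimes\chi(u_{k-T}).
\end{equation}
Let $\Preg$ be the performance obtained from $\rin(u_k)\otimes\bchi$. With
$\bar\chi=\Ein\chi(u)$, define
\begin{equation}
 s=-\Tr(\bar\chi\log_2\bar\chi),\qquad q=\Ein\Tr[\chi(u)^2].
\end{equation}
Thus $s$ is the entropy exchange of one kick, and $q$ is the mean purity of
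a record.

\begin{theorem}[Sharp thermalization edge]
\label{thm:edge}
Consider the rewound reservoir~\eqref{eq:model} with
window~\eqref{eq:window}. Let $V$ be any unitary for which the nonzero
eigenvalues of $\bar\chi$ are at least $2^{-\sqrt N}$.

(a) If $Ts\le(1-\delta)N$, there are input-independent channels that map
$\sigma$ to $\bchi$ and $\bchi$ to $\sigma$, with squared trace-norm error at
most $\varepsilon$ on average over $U$ and the inputs. Moreover,
\begin{gather}
 \EU\sup_{y_k,M}|P-\Preg|\le\Lambda^2\varepsilon,
 \label{eq:below}\\
 \EU\|\Ein(\sigma-\sth)\|_1\ge2-\varepsilon .
 \label{eq:far}
\end{gather}

(b) If $Ts\ge(1+\delta)N$, every fixed real function $f$ of the inputs with
$\Ein f^2\le1$ obeys
\begin{equation}
 \EU\|\Ein[f\,(\sigma-\sth)]\|_1\le\varepsilon .
 \label{eq:near}
\end{equation}
Every lag-$\tau$ innovation target with $1\le\tau\le T$ then obeys
\begin{equation}
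 \EU P\le\Lambda\big[4Tq^{(\tau-1)/2}+\varepsilon\big].
 \label{eq:above}
\end{equation}
\end{theorem}

Equations~\eqref{eq:far} and~\eqref{eq:near} with $f=1$ provide an order
parameter. The distance between the two input-averaged states falls from its
maximum to zero at $Ts=N$.

To see why, note that $\sigma=L\bchi L^\dagger$ exactly, for a linear map $L$
that does not depend on the inputs. The register occupies a typical subspace
of dimension about $2^{Ts}$. While this is smaller than $D$, the random
interaction sends different records to almost orthogonal directions, and $L$
compresses them almost without loss. Once it exceeds $D$, the records cover
the entire memory and the initial purity no longer helps. Complete proofs
are given in the Supplemental Material.

\paragraph*{Optimal coupling: one edge for many tasks.---}
We now vary the strength $g$ of the kick in two families. In both, the record
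is the environment state of a Pauli channel with probabilities
$\lambda_0,\ldots,\lambda_3$:
\begin{equation}
 \chi(u)_{ab}=\sqrt{\lambda_a\lambda_b}\,\Tr[E_a\rin(u)E_b],
 \label{eq:pauli}
\end{equation}
where $(E_0,\ldots,E_3)=(I,X,Y,Z)$.

The \emph{GUE kick} is $V=e^{-\ii gH}$, with $H$ a GUE matrix on all $N$
qubits and limiting spectrum $[-2,2]$. Equation~\eqref{eq:pauli} holds up to
errors exponentially small in $N$, with $\lambda_0=1-3p/4$,
$\lambda_1=\lambda_2=\lambda_3=p/4$, and
\begin{equation}
 p=1-[J_1(2g)/g]^2 .
 \label{eq:p}
\end{equation}
Here $J_1$ is the Bessel function. We take $0\le g\le g_{\max}\approx1.916$,
the first point at which $p=1$. There $q=1/2$, the forgetting factor that
appears in Ref.~\cite{cao}.

The \emph{dephasing kick} is $V=e^{-\ii gZ_AZ_2}$, with
$0\le g\le g_{\max}=\pi/4$. Equation~\eqref{eq:pauli} is then exact, with
$\lambda_0=\cos^2g$ and $\lambda_3=\sin^2g$.

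For each family we compute $s(g)$ and $\Preg(g)$ from Eq.~\eqref{eq:pauli}.
We define $g_\pm$ by $Ts(g_\pm)=(1\pm\delta)N$. Up to constant factors,
\begin{equation}
 g_\pm^2\asymp\frac{N}{T\log(T/N)}.
 \label{eq:gc}
\end{equation}
In particular, the edge stays at a nonzero coupling when $N\to\infty$ at
fixed $T/N$.

\begin{theorem}[A common optimum at the edge]
\label{thm:optimum}
For the GUE kick, let $y_k$ be any lag-$\tau$ innovation target with
$\delta T\le\tau\le T$. For the dephasing kick, let $y_k$ be any target with
$\Ein[y_k\mid u_k]=0$. For every $M$ and $\Lambda$, the function $\Preg(g)$
is nondecreasing, and
\begin{equation}
 \begin{aligned}
 \EU|P(g)-\Preg(g)|&\le\Lambda^2\varepsilon, &0&\le g\le g_-,\\
 \EU P(g)&\le\Lambda\varepsilon, &g_+&\le g\le g_{\max}.
 \end{aligned}
\end{equation}
Hence no coupling in $[0,g_-]\cup[g_+,g_{\max}]$ exceeds the mean performance
at $g_-$ by more than $\Lambda^2\varepsilon$.
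\end{theorem}

The errors vanish for every $\Lambda$ polynomial in $T$. The margin $\delta$
can be arbitrarily small. The couplings $g_\pm$ depend on $T/N$, but not on
the target, the shot number, or the readout bound. Monotonicity holds because
the record of a stronger kick can be degraded into that of a weaker one.

\paragraph*{Product tasks: the size of the advantage.---}
To measure the height of the peak, we use the tasks of Ref.~\cite{cao},
\begin{equation}
 y_k^{(S)}=12^{(r+1)/2}\,z_k\prod_{j\in S}z_{k-j},\qquad z_k=u_k-\tfrac12,
\end{equation}
where $S\subset\{1,\ldots,T\}$ has fixed size $r\ge1$. Let $\overline P$ be
the performance averaged over $S$, with a separate readout for each $S$.

\begin{theorem}[Shot cost of product tasks]
\label{thm:cost}
Fix $r$ and assume Eq.~\eqref{eq:window}.

(a) For either kick, $1/T\le g\le g_-$, $\Lambda=T^{r+1}$, and every $S$,
\begin{equation}
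 1-\frac{C}{Mg^{2\lceil r/2\rceil}}-\varepsilon
 \le\EU P\le CMg^r+\varepsilon .
\end{equation}

(b) For either kick, $g_+\le g\le g_{\max}$, $\max S\ge\delta T$, and every
$\Lambda$, one has $\EU P\le M\varepsilon$.

(c) For every $\Lambda$ and every $N$-qubit reservoir, with any encoding,
dynamics, and initial state,
\begin{equation}
 \overline P\le CM(N/T)^{r/2}.
\end{equation}

(d) Let $U$ be generated by any quadratic fermionic Hamiltonian, with $A$
first in the Jordan--Wigner order. Let the reservoir start in a mixture of
product states, or be stationary with the echo-state property. Then, for
every $\Lambda$,
\begin{equation}
 \overline P\le CM\left(\frac{N^2\log T}{T}\right)^{r}.
\end{equation}
\end{theorem}

For even $r$, the required number of shots thus falls as $g^{-r}$ until the
edge. There it is of order $[(T/N)\log(T/N)]^{r/2}$, which meets the general
limit (c) apart from the logarithm. When $T=\lfloor\exp(N^{1/3})\rfloor$,
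the three regimes separate for every $r\ge2$. Free fermions need
$T^{r-o(1)}$ shots, the edge needs at most $T^{\lceil r/2\rceil+o(1)}$, and
the thermalized reservoir needs more than any power of $T$ for the tasks in
(b).

The readout in (a) interferes two records that each carry half of the
factors, an idea from quantum parity and hidden-matching
protocols~\cite{kerenidis,gavinsky}. Part (c) is a short consequence of the
matrix hypercontractive inequality of Ben-Aroya, Regev, and de
Wolf~\cite{benaroya}. Part (d) complements the no-go theorem of
Ref.~\cite{cao} by allowing observables of any order. A free reservoir stays
in a mixture of states described by $O(N^2)$ parameters, so it obeys the
bound for a classical memory of comparable size.

\paragraph*{Discussion.---}
In this model the optimal coupling adjoins a sharp transition. A stronger
interaction writes each input more clearly and uses up the purity of the
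memory faster. Asymptotically there is no penalty until that purity is
exhausted. The resulting design rule is to set the entropy exchange per
input just below $N/T$.

This edge is dynamical, and we make no claim that level statistics change
there. In fact, the proof shows that the free evolution $W$ can be replaced
by a Haar-random one. The transition relies on rewinding to a pure state, on
a unitarily invariant interaction, and on readouts that may be highly
nonlocal. Our results do not describe the stationary Sachdev--Ye--Kitaev
crossover with two-point readouts simulated in Ref.~\cite{cao}, or the
interior of the interval $(g_-,g_+)$. Whether the entropy balance also
locates the optimum for local interactions is a natural next question.

\clearpage
\onecolumngrid
\setcounter{theorem}{0}
\setcounter{equation}{0}
\setcounter{section}{0}
\setcounter{secnumdepth}{3}
\renewcommand{\thetheorem}{S\arabic{theorem}}
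\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\large\bfseries Supplemental Material}
\end{center}

Section~\ref{s:protocol} collects the readout inequalities and replaces the
free evolution by a Haar unitary. Section~\ref{s:moments} proves the moment
estimates for a repeatedly used unitary. Sections~\ref{s:edge},
\ref{s:optimum}, and~\ref{s:cost} prove Theorems~\ref{thm:edge},
\ref{thm:optimum}, and~\ref{thm:cost}. The norms $\|\cdot\|$, $\|\cdot\|_1$,
and $\|\cdot\|_2$ are the operator, trace, and unnormalized Hilbert--Schmidt
norms. By Eq.~\eqref{eq:window}, both $\sqrt\varepsilon$ and
$T^C\varepsilon$ are again of the form $\varepsilon$.

\section{Protocol and readout}
\label{s:protocol}

Equation~\eqref{eq:P} defines a performance for any input-dependent state
$\rho$. Expanding the square gives
\begin{equation}
 P=\sup_{\|O\|\le\Lambda}\Ein\big[2y_k\langle O\rangle
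 -(1-M^{-1})\langle O\rangle^2-M^{-1}\langle O^2\rangle\big].
 \label{s:P}
\end{equation}

\begin{lemma}[Readout inequalities]
\label{s:readout}
An input-independent channel cannot increase $P$. For two input-dependent
states $\rho,\rho'$ with performances $P,P'$,
\begin{equation}
 |P-P'|\le4\Lambda^2\big(\Ein\|\rho-\rho'\|_1^2\big)^{1/2},\qquad
 0\le P\le2\Lambda\|\Ein[y_k\rho]\|_1 .
 \label{s:cont}
\end{equation}
\end{lemma}

\textit{Proof.}
A readout $O$ after a channel $\mathcal E$ can be replaced by
$\mathcal E^*(O)$ before it. The mean is unchanged, the norm does not
increase, and $\mathcal E^*(O)^2\le\mathcal E^*(O^2)$. For the first
inequality, compare the three terms of Eq.~\eqref{s:P} at fixed $O$ and use
Cauchy--Schwarz. For the second, take $O=0$ for the lower bound and drop the
two nonpositive terms for the upper bound.
\hfill$\blacksquare$

In particular, the last application of $U$ is immaterial, and we may take
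$\rho_k=\rin(u_k)\otimes\sigma$. Conjugating the memory by $Q^\dagger$ gives
an equivalent reservoir with kick $V$, free step $Q^\dagger WQ$, and initial
vector $Q^\dagger\psi_0$, where $\psi_0=|+\rangle^{\otimes(N-1)}$.

\begin{lemma}[Replacement of the free evolution]
\label{s:replace}
One can couple $(W,Q)$ with a pair $(\widetilde W,\psi)$, consisting of a
Haar unitary and an independent Haar unit vector, so that
\begin{equation}
 \E\big[\|Q^\dagger WQ-\widetilde W\|+\|Q^\dagger\psi_0-\psi\|\big]
 \le CD^{-1/4}.
\end{equation}
\end{lemma}

\textit{Proof.}
Draw such a Haar pair $(W',\psi')$ independently of $(W,Q)$. For integers
$t\ge1$,
\[
 \E|\tr W^t|^2=\prod_a\E\cos^2(t\theta_a)=\frac1D,\qquad
 \E|\tr (W')^t|^2=\frac{\min(t,D)}{D^2}\le\frac1D,
\]
where the second identity is from Ref.~\cite{diaconis}. The
Erd\H{o}s--Tur\'an inequality bounds the discrepancy of the eigenphases of
$W$ from the uniform law by $C(D^{-1}+\sum_{t\le D}|\tr W^t|/t)$, and likewise
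for $W'$. The sum $\xi$ of the two discrepancies therefore has mean
$O(D^{-1/2}\log D)$.

Order each eigenbasis by eigenphase in $[0,2\pi)$, using the computational
basis for $W$. Divide each into consecutive blocks of size
$h=2^{\lfloor(N-1)/2\rfloor}$. Choose a unitary $\Theta$ that maps each block
of $W'$ onto the corresponding block of $W$, and that aligns the component
of $\psi'$ in that block with the component of $\psi_0$. On corresponding
blocks both unitaries are within $C(\xi+h/D)$ of the same scalar. Hence
$\|\Theta W'\Theta^\dagger-W\|\le C(\xi+h/D)$.

The vector $\psi_0$ has weight $h/D$ in every block. The weights $x_j$ of
$\psi'$ have this mean and variance at most $h/D^2$, so
\[
 \E\|\Theta\psi'-\psi_0\|^2=\sum_j\E\big(\sqrt{x_j}-\sqrt{h/D}\big)^2
 \le\frac Dh\sum_j\operatorname{Var}x_j\le\frac1h .
\]
Finally, $Q^\dagger\Theta$ is Haar distributed and independent of
$(W',\psi')$. Thus $\widetilde W=Q^\dagger\Theta W'\Theta^\dagger Q$ and
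$\psi=Q^\dagger\Theta\psi'$ have the required law.
\hfill$\blacksquare$

Telescoping over the $T$ steps shows that this replacement changes $\sigma$
and $\sth$ in trace norm by at most an input-independent amount of mean
$O(TD^{-1/4})$. Trace distances are bounded, so the mean square is of the same
order. By Lemma~\ref{s:readout}, it suffices to prove
Theorem~\ref{thm:edge} after the replacement. In Secs.~\ref{s:moments}
and~\ref{s:edge} we therefore take $U=WV$ with $W$ Haar distributed, and an
independent Haar initial vector $\psi$. The symbol $\E$ averages over these
two.

\section{Moments of a repeatedly used unitary}
\label{s:moments}

Diagonalize $\bar\chi=\sum_\mu w_\mu|k_\mu)(k_\mu|$. The matrices $k_\mu$ with
$w_\mu>0$ form an orthonormal basis of $\mathcal K$. Averaging
$\sum_iK_i^\dagger K_i=I$ over the input gives
$\sum_\mu w_\mu k_\mu^\dagger k_\mu=I$. The hypothesis of
Theorem~\ref{thm:edge} therefore implies
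\begin{equation}
 \|k_\mu\|\le w_\mu^{-1/2}\le\zeta:=2^{\sqrt N/2}.
\end{equation}
For a string $\bmu=(\mu_1,\ldots,\mu_T)$, let $|\bmu)$ be the corresponding
basis vector of $\mathcal K^{\otimes T}$. For an operator $B$ on that space,
define
\begin{equation}
 K_\bmu=Wk_{\mu_1}Wk_{\mu_2}\cdots Wk_{\mu_T},\qquad
 L|\bmu)=K_\bmu\psi,\qquad
 \mathcal M(B)=\frac1D\sum_{\bmu,\bnu}B_{\bmu\bnu}K_\bmu K_\bnu^\dagger .
\end{equation}
Expanding each Kraus operator in the basis $k_\mu$ gives the exact identities
\begin{equation}
 \sigma=L\bchi L^\dagger,\qquad \sth=\mathcal M(\bchi),\qquad
 \mathcal M(B)=\E_\psi\,LBL^\dagger .
 \label{s:exact}
\end{equation}

Let $\mathsf w$ be a Haar unitary that is free from the matrix algebra
$(M_D,\tr)$, and let $\varphi$ be the trace on the algebra they generate.
Write $x(B)$ for the expression $D\mathcal M(B)$ with $W$ replaced by
$\mathsf w$.

\begin{lemma}[Moment estimates]
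\label{s:mom}
There is $\kappa=2^{O(\sqrt N)}$ such that, for all $\bmu,\bnu$ and every
deterministic Hermitian $B$,
\begin{align}
 \|\E L^\dagger L-I\|&\le\kappa/D^2, \label{s:m1}\\
 \E|(L^\dagger L-I)_{\bmu\bnu}|^2&\le\kappa/D, \label{s:m2}\\
 \E\|LBL^\dagger-\mathcal M(B)\|_2^2
 &\le\|B\|_2^2+\kappa\|B\|_1^2/D^2, \label{s:m3}\\
 D\,\E\|\mathcal M(B)\|_2^2
 &\le\varphi[x(B)^2]+\kappa\|B\|_1^2/D^2. \label{s:m4}
\end{align}
\end{lemma}

\textit{Proof.}
We expand three trace moments in powers of $1/D$ and bound the coefficients
in operator norm. We then average over $\psi$.

\textit{1. Loop expansion.}
Consider
\begin{equation}
 \E\Tr(K_\bmu^\dagger K_\bnu),\qquad
 \E[\Tr(K_\bmu^\dagger K_\bnu)\Tr(K_{\bmu'}^\dagger K_{\bnu'})],\qquad
 \E\Tr(K_\bmu^\dagger K_\bnu K_{\bmu'}^\dagger K_{\bnu'}).
 \label{s:three}
\end{equation}
Regard each as a matrix whose rows are indexed by the daggered strings and
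whose columns are indexed by the undaggered strings. Let $m$ be the number
of undaggered words and $t$ the number of traces, so that
$(m,t)=(1,1),(2,2),(2,1)$. There are $n=mT$ factors $W$ and $n$ factors
$W^\dagger$. Number the factors of each word in the order in which they occur
in $K_\bmu$, before taking adjoints.

Cutting the traces at these factors leaves $2n$ segments. We call a segment
a \emph{link} if it lies between two factors $W$ or two factors $W^\dagger$.
There are $2(n-m)$ links, each carrying one matrix $k_\mu$ or
$k_\mu^\dagger$. The other $2m$ segments are \emph{turns}, and each carries
either $I$ or a product $k_\nu k_\mu^\dagger$.

The Weingarten formula~\cite{collins} sums over pairs of permutations
$\alpha,\beta\in S_n$ with weight $\operatorname{Wg}(\beta^{-1}\alpha)$. They
match the row indices and the column indices, respectively, of the entries
of $W$ with those of $\overline W$. For $D\ge n$~\cite{matsumoto},
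\begin{equation}
 \operatorname{Wg}(\omega)=\sum_{l\ge0}(-1)^lD^{-n-l}a_l(\omega),
\end{equation}
where $a_l(\omega)\le n^{2l}$ counts the monotone factorizations of $\omega$
into $l$ transpositions.

Each pair $(\alpha,\beta)$ joins the segments into closed loops, and each loop
contributes the trace of the product of its matrices. To describe the loops,
let $\gamma$ send each of the $2n$ factors to the next factor in its trace.
Let $\pi$ send $W_a$ to $W^\dagger_{\alpha(a)}$ and $W^\dagger_b$ to
$W_{\beta^{-1}(b)}$. The segment entering a factor is followed by the segment
leaving its image under $\pi$. The loops are therefore the cycles of
$\gamma\pi$. Let $F$ be their number.

Give each link weight $1/2$ and each turn weight $1$. The total weight is
$n+m$. A single link cannot form a loop, because $\pi$ exchanges factors $W$
and $W^\dagger$. Every loop thus has weight at least one, and the excess
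\begin{equation}
 e:=l+n+m-F=l+\sum_{\rm loops}(\text{weight}-1)
\end{equation}
is nonnegative. With normalized traces on the loops, a term carries the power
$D^{F-n-l}=D^{m-e}$. Each matrix in Eq.~\eqref{s:three} has the form
$\sum_eD^{m-e}C_e$, where $C_e$ depends only on normalized traces of products
of the $k_\mu$ and their adjoints.

The permutation $\pi$ has the same number $c_\pi$ of cycles as
$\beta^{-1}\alpha$. Taking signs of permutations gives $l\equiv n-c_\pi$ and
$F\equiv t+c_\pi$ modulo two. Hence
\begin{equation}
 e\equiv m-t\pmod2 .
 \label{s:parity}
\end{equation}

\textit{2. Bounds on the coefficients.}
A loop of weight one is either a single turn or a pair of links, one
daggered and one undaggered. It contributes $1$ or
$\tr(k_\nu k_\mu^\dagger)=\delta_{\mu\nu}$. If the link between $W_a$ and
$W_{a+1}$ lies in such a pair, then
\begin{equation}
 \alpha(a+1)=\beta(a)+1 .
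 \label{s:ladder}
\end{equation}

If $e=0$, then $t=m$, $\alpha=\beta$, and all loops have weight one. The turns
carrying $I$ match the first factor of each undaggered word to the first
factor of the daggered word in the same trace. Equation~\eqref{s:ladder} then
fixes all other matches. Thus $C_0=I$ in the first two cases of
Eq.~\eqref{s:three}.

Now let $e\ge1$. A loop of weight $v>1$ has $v\ge3/2$, so it contains at most
$2v\le6(v-1)$ segments. At most $6e$ segments therefore lie in such loops.
Also, $\alpha(a)\ne\beta(a)$ for at most $2l\le2e$ values of $a$. Consider the
list $\alpha(1),\beta(1),\alpha(2),\beta(2),\ldots$. Apart from at most $8e+2$
exceptions, which include the start of each word, every entry follows from
the previous one by $\beta(a)=\alpha(a)$ or by Eq.~\eqref{s:ladder}.
Specifying the positions and values of the exceptions leaves at most
$(2n^2)^{8e+2}$ pairs $(\alpha,\beta)$. Each has multiplicity
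$a_l\le n^{2e}$.

For one pair, the resulting matrix is a tensor product over loops, up to
permutations of tensor factors. Loops of weight one give identity operators.
The other loops contain at most $12e$ matrices, each with at most four index
values and norm at most $\zeta$. Their joint Hilbert--Schmidt norm is at most
$(2\zeta)^{12e}$. Consequently,
\begin{equation}
 \|C_e\|\le\kappa_0^{\,e},\qquad \kappa_0=(2T\zeta)^{C}=2^{O(\sqrt N)} .
\end{equation}

Put $\Gamma_{\bmu\bnu}=\tr(K_\bmu^\dagger K_\bnu)$, and let $\Omega$ be the
third matrix in Eq.~\eqref{s:three} divided by $D$. Summing the geometric
series and using Eq.~\eqref{s:parity}, we obtain
\begin{equation}
 \|\E\Gamma-I\|,\quad\|\E\,\Gamma\otimes\Gamma-I\|,\quad\|\Omega-C_1\|
 \ \le\ 2\kappa_0^3/D^2,\qquad \|C_1\|\le\kappa_0 .
 \label{s:op}
\end{equation}

\textit{3. Average over the initial vector.}
Since $\E_\psi L^\dagger L=\Gamma$, Eq.~\eqref{s:m1} follows. We next use
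\begin{equation}
 \E_\psi\langle\psi|Y|\psi\rangle\langle\psi|Y'|\psi\rangle
 =\frac{D\tr Y\,\tr Y'+\tr(YY')}{D+1}.
 \label{s:design}
\end{equation}
Take $Y=K_\bmu^\dagger K_\bnu-\delta_{\bmu\bnu}I$ and $Y'=Y^\dagger$.
Equation~\eqref{s:op} gives $\E|\tr Y|^2=O(\kappa_0^3/D^2)$ and
$\E\tr(YY^\dagger)=O(\kappa_0)$. This proves Eq.~\eqref{s:m2}.

Equation~\eqref{s:design} also gives
\[
 \E_\psi\|LBL^\dagger\|_2^2
 =\frac D{D+1}\big[\Tr(B\Gamma B\Gamma)+\|\mathcal M(B)\|_2^2\big].
\]
Both terms are nonnegative, since $\Gamma\ge0$. Subtracting the squared norm
of the mean bounds the variance over $\psi$ by $\Tr(B\Gamma B\Gamma)$. This
quantity is the trace of $(B\otimes B)(\Gamma\otimes\Gamma)$ times the swap
operator. Equation~\eqref{s:op} and H\"older's inequality now prove
Eq.~\eqref{s:m3}.

Finally, $D\,\E\|\mathcal M(B)\|_2^2$ is the trace of $\Omega$ against
$B\otimes B$, up to a swap of tensor factors. Replacing $\Omega$ by $C_1$
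changes it by at most $2\kappa_0^3\|B\|_1^2/D^2$. To identify $C_1$, replace
every $k_\mu$ by $k_\mu\otimes I_R$ and take $W$ Haar distributed in dimension
$DR$. The coefficients $C_e$ are unchanged. As $R\to\infty$, this Haar unitary
is asymptotically free from $M_D\otimes I_R$~\cite{voiculescu}. The
contribution of $C_1$ is therefore $\varphi[x(B)^2]$, which proves
Eq.~\eqref{s:m4}.
\hfill$\blacksquare$

\begin{lemma}[Memory after an infinite-temperature start]
\label{s:thermal}
For every input history, $\E\|\sth\|_2^2\le(T^2+2)/D$. Let $\Delta$ be the
change in $\sth$ when $u_{k-\tau}$ is replaced by an independent copy.
Averaging also over that copy,
\begin{equation}
 \E\,\Ein\|\Delta\|_1^2\le4T^2q^{\tau-1}+4\kappa/D^2 .
\end{equation}
\end{lemma}

\textit{Proof.}
The element $x(\bchi)$ is obtained from $1$ by $T$ updates of the form
$x\mapsto\sum_i\mathsf wK_i(u)\,x\,K_i(u)^\dagger\mathsf w^{-1}$. Before each
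update, $x$ lies in the algebra generated by the
$\mathsf w^jM_D\mathsf w^{-j}$ with $j\ge1$, which is free from $M_D$. For a
Hermitian element $x$ of that algebra with $\varphi(x)=0$, freeness gives
$\varphi(xaxb)=\varphi(x^2)\tr a\,\tr b$ for $a,b\in M_D$. An update therefore
keeps such an element centered, and multiplies $\varphi(x^2)$ by
\[
 \sum_{i,j}|\tr(K_i^\dagger K_j)|^2=\Tr[\chi(u)^2]\le1 .
\]

The image of $1$ has trace one and lies between $0$ and $2$. Thus each update
increases $\varphi[(x-1)^2]^{1/2}$ by at most one, and
$\varphi(x^2)\le1+T^2$ throughout. Equation~\eqref{s:m4} gives the first claim.

Just after the resampled input, the difference of the two elements is
centered and has second moment at most $4T^2$. Each of the remaining $\tau-1$
updates multiplies its input-averaged second moment by $q$. Apply
Eq.~\eqref{s:m4} to the difference of the two register states, which has
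trace norm at most two, and use $\|\Delta\|_1^2\le D\|\Delta\|_2^2$.
\hfill$\blacksquare$

\section{Thermalization edge}
\label{s:edge}

\textit{Proof of Theorem~\ref{thm:edge}.}

\textit{1. Typical records.}
The mean register state $\bar\chi^{\otimes T}$ has eigenvalues
$w_\bmu=\prod_jw_{\mu_j}$. Let $\Pi$ project onto the strings with
\[
 w_\bmu\ge2^{-(1-\delta/2)N}\quad\text{in case (a)},\qquad
 w_\bmu\le2^{-(1+\delta/2)N}\quad\text{in case (b)},
\]
and put $\Pi^\perp=I-\Pi$. Under the law $w_\bmu$, the variable
$-\log_2w_\bmu$ has mean $Ts$ and is a sum of independent terms in
$[0,\sqrt N]$. The Chernoff bounds give, in both cases,
\begin{equation}
 \eta:=\Ein\Tr(\Pi^\perp\bchi)\le\exp(-\delta^2\sqrt N/12).
\end{equation}

\textit{2. Below the edge.}
Here $\Tr\Pi\le2^{(1-\delta/2)N}\le D$. Write the polar decomposition
$L\Pi=JG^{1/2}$, with $G=\Pi L^\dagger L\Pi$ and $J^\dagger J=\Pi$. Since
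$(G^{1/2}-\Pi)^2\le(G-\Pi)^2$, Eqs.~\eqref{s:m1} and~\eqref{s:m2} give
\begin{align}
 \E\,\Ein\|(L-J)\bchi^{1/2}\|_2^2
 &=\sum_\bmu w_\bmu\,\E\|(L-J)|\bmu)\|^2\nonumber\\
 &\le\sum_{\bmu,\bnu\ {\rm typical}}w_\bmu\,\E|(G-\Pi)_{\bmu\bnu}|^2+2\eta
 \le\frac{\kappa\Tr\Pi}{D}+2\eta\le\varepsilon .
\end{align}
For every input history, $\|L\bchi^{1/2}\|_2^2=\Tr\sigma=1$ and
$\|J\bchi^{1/2}\|_2\le1$. Therefore
\begin{align}
 \|\sigma-J\bchi J^\dagger\|_1&\le2\|(L-J)\bchi^{1/2}\|_2,\\
 \|J^\dagger\sigma J-\bchi\|_1
 &\le\|\sigma-J\bchi J^\dagger\|_1+2[\Tr(\Pi^\perp\bchi)]^{1/2}.
\end{align}
Both errors have mean square at most $\varepsilon$. Complete the maps
$J(\cdot)J^\dagger$ and $J^\dagger(\cdot)J$ to channels by sending the missing
trace to a fixed state. This at most doubles each error and gives the two
channels. Applying Lemma~\ref{s:readout} in both directions proves
Eq.~\eqref{eq:below}.

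The projector $JJ^\dagger$ has mean weight at least $1-\varepsilon$ in
$\sigma$. By Lemma~\ref{s:thermal}, its mean weight in $\sth$ is at most
$[(T^2+2)\Tr\Pi/D]^{1/2}\le\varepsilon$. This proves Eq.~\eqref{eq:far}.

\textit{3. Above the edge.}
Set $B=\Pi\,\Ein[f\bchi]\,\Pi$. Then $\|B\|_1\le1$. Cauchy--Schwarz and
$[\Tr(B\bchi)]^2\le\Tr(B^2\bchi)$ give
\[
 \|B\|_2^2=\Ein[f\Tr(B\bchi)]\le[\Tr(B^2\bar\chi^{\otimes T})]^{1/2}
 \le2^{-(1+\delta/2)N/2}\|B\|_2 .
\]
Equation~\eqref{s:m3} then yields
\begin{equation}
 \E\|LBL^\dagger-\mathcal M(B)\|_1
 \le\big[D\,2^{-(1+\delta/2)N}+\kappa/D\big]^{1/2}\le\varepsilon .
 \label{s:decouple}
\end{equation}

To remove the projection, write
$\bchi-\Pi\bchi\Pi=\Pi^\perp\bchi+\Pi\bchi\Pi^\perp$. For fixed inputs,
H\"older's inequality, Cauchy--Schwarz, and $\E L^\dagger L\le2I$ give
\[
 \E\|L(\bchi-\Pi\bchi\Pi)L^\dagger\|_1\le4[\Tr(\Pi^\perp\bchi)]^{1/2}.
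\]
By Eq.~\eqref{s:exact} and convexity, the same bound holds with $\mathcal M$
in place of $L(\cdot)L^\dagger$. After multiplying by $|f|$ and averaging
over inputs, each error is at most $4\sqrt\eta$. Together with
Eq.~\eqref{s:decouple}, this proves Eq.~\eqref{eq:near}.

\textit{4. From states to performance.}
Apply Eq.~\eqref{eq:near} to $y_k$ at each fixed value of $u_k$, after dividing
by its conditional root mean square. Averaging over $u_k$ gives
\begin{equation}
 \E\big\|\Ein[y_k\,\rin(u_k)\otimes(\sigma-\sth)]\big\|_1\le\varepsilon .
 \label{s:current}
\end{equation}
A lag-$\tau$ innovation target is uncorrelated with the state in which
$u_{k-\tau}$ has been resampled. Hence
$\Ein[y_k\rin(u_k)\otimes\sth]=\Ein[y_k\rin(u_k)\otimes\Delta]$.
Cauchy--Schwarz and Lemma~\ref{s:thermal} now imply
\begin{equation}
 \E\|\Ein[y_k\rho_k]\|_1\le2Tq^{(\tau-1)/2}+\varepsilon .
 \label{s:signal}
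\end{equation}
Equation~\eqref{s:cont} gives Eq.~\eqref{eq:above}.
\hfill$\blacksquare$

By Lemma~\ref{s:replace}, Eqs.~\eqref{s:current} and~\eqref{s:signal} also
hold for the original model~\eqref{eq:model}, to which we now return.

\section{Optimal coupling}
\label{s:optimum}

\textit{Proof of Theorem~\ref{thm:optimum}.}

\textit{1. The records.}
Write $V=\sum_aE_a\otimes V_a$ and $\mathcal G_{ab}=\tr(V_a^\dagger V_b)$.
Since $K_i(u)=\sum_a\langle i|E_a|u\rangle V_a$, the record is, up to an
isometry,
\begin{equation}
 \chi(u)=\mathcal G^{1/2}\big(\Tr[E_a\rin(u)E_b]\big)_{a,b}\,\mathcal G^{1/2}.
 \label{s:record}
\end{equation}
For the dephasing kick, $\mathcal G=\operatorname{diag}(\lambda)$ exactly.

For the GUE kick, put $d=2^N$. Writing the partial trace as an average over
Pauli conjugations gives
\[
 \mathcal G_{ab}=\frac1{4d}\sum_{j=0}^3\Tr(V^\dagger E_aE_jE_bVE_j).
\]
By unitary invariance, $\E\,V^\dagger YV=(1-p_d)Y+p_d(\Tr Y)I/d$, where
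$1-p_d=(\E|\Tr V|^2-1)/(d^2-1)$. Substitution gives
$\E\mathcal G_{ab}=(1-p_d)\delta_{a0}\delta_{b0}+p_d\delta_{ab}/4$.

Both $\mathcal G_{ab}$ and $\Tr V/d$ are $O(d^{-1/2})$-Lipschitz functions of
$H$ in Hilbert--Schmidt norm. The Gaussian Poincar\'e inequality bounds their
variances by $O(d^{-2})$. The standard expansion of GUE moments gives
$\E\Tr V/d=J_1(2g)/g+O(d^{-2})$ for bounded $g$. Hence $p_d=p+O(d^{-2})$.
Outside an event of probability $O(1/d)$, we thus have
$\|\mathcal G-\operatorname{diag}(\lambda)\|\le d^{-1/2}$.

On the complement of that event, the records~\eqref{s:record}
and~\eqref{eq:pauli} differ by $O(d^{-1/4})$ in trace norm. The two registers,
the two values of $Ts$, and the two values of $q$ then differ by amounts
exponentially small in $N$. We may condition on $H$ and use
Theorem~\ref{thm:edge} with margin $\delta/2$. The exceptional event
contributes at most $\varepsilon$.

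\textit{2. Monotonicity.}
Equation~\eqref{eq:pauli} is the environment output of the channel
$\mathcal N_g(\rho)=\sum_a\lambda_aE_a\rho E_a$. For the GUE kick, this channel
shrinks the Bloch vector by $[J_1(2g)/g]^2$. For the dephasing kick, it
shrinks the $X$ and $Y$ components by $\cos2g$. Both factors decrease from one
to zero on $[0,g_{\max}]$.

For $g'\le g$ we therefore have $\mathcal N_g=\mathcal N'\circ\mathcal N_{g'}$,
with $\mathcal N'$ a Pauli channel. Dilating the two channels in succession
gives a dilation of $\mathcal N_g$ whose environment contains that of
$\mathcal N_{g'}$. Dilations are unique up to an isometry, so a fixed channel
maps the record at $g$ to the record at $g'$. Lemma~\ref{s:readout} shows that
$\Preg$ is nondecreasing.

The entropy $s(g)$ equals that of the state obtained by applying
$\mathcal N_g\otimes\mathrm{id}$ to a purification of
$\Ein\rin=\tfrac12(I+\tfrac\pi4X)$. Since $\mathcal N'$ is unital, $s$ is
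nondecreasing as well. It is continuous, with $s(0)=0$ and
$s(g_{\max})\ge1$. Thus $g_\pm$ exist when $T\ge2N$.

The input average of the middle matrix in Eq.~\eqref{s:record} has
eigenvalues $1\pm\pi/4$. The eigenvalues of $\bar\chi$ are therefore within
constant factors of the $\lambda_a$. We have $\lambda_0\ge1/4$, and the other
nonzero $\lambda_a$ are of order $g^2$. It follows that
$s(g)\asymp g^2\log(4/g)$, which gives Eq.~\eqref{eq:gc}.

\textit{3. The two sides of the edge.}
The eigenvalue hypothesis of Theorem~\ref{thm:edge} holds for
$g\ge2^{-\sqrt N/4}$, so part (a) of that theorem covers these couplings up to
$g_-$. For smaller $g$, both $\sigma$ and $\bchi$ are within $CTg\le\varepsilon$
of input-independent states, in root-mean-square trace norm. Both
performances are then within $\Lambda^2\varepsilon$ of that of $\rin(u_k)$
alone.

Now let $g\ge g_+$. For the GUE kick, a pure input gives the record and the
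output of $\mathcal N_g$ the same purity. Hence
$q=[1+(1-p)^2]/2\le1-p/2$. Equations~\eqref{eq:window} and~\eqref{eq:gc} give
$pT\ge cN^{2/3}$, so $Tq^{(\tau-1)/2}\le\varepsilon$ for $\tau\ge\delta T$.
Equation~\eqref{s:signal} yields
\begin{equation}
 \EU\|\Ein[y_k\rho_k]\|_1\le\varepsilon .
 \label{s:nosignal}
\end{equation}
For the dephasing kick, every memory update is a mixture of unitaries, and so
$\sth=I/D$. If $\Ein[y_k\mid u_k]=0$, then Eq.~\eqref{s:current} again gives
Eq.~\eqref{s:nosignal}. Lemma~\ref{s:readout} completes the proof.
\hfill$\blacksquare$

\section{Shot cost of product tasks}
\label{s:cost}

Given the inputs, draw independent signs $b_0,\ldots,b_T$ with means
$2z_{k-j}$. Unconditionally, these signs are independent and uniform. For any
input-dependent state $\rho$, put $b_S=\prod_{j\in S}b_j$, $\bar\rho=\Ein\rho$,
and
\begin{equation}
 \Delta_S=\E[b_0b_S\rho]=3^{-(r+1)/2}\,\Ein[y_k^{(S)}\rho],\qquad
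 R_S=\sup_{O=O^\dagger}\big[2\Tr(O\Delta_S)-\Tr(O^2\bar\rho)\big].
\end{equation}
In this section, $\E$ averages over inputs and signs.

\begin{lemma}[Single-shot bound]
\label{s:single}
The supremum defining $R_S$ may be restricted to $\|O\|\le1$, and channels do
not increase $R_S$. For every $\Lambda$,
\begin{equation}
 P\le3^{r+1}MR_S\le2\cdot3^{r+1}M\|\Delta_S\|_1 .
\end{equation}
\end{lemma}

\textit{Proof.}
For a fixed eigenbasis $|x\rangle$ of $O$, the best eigenvalues are
$\langle x|\Delta_S|x\rangle/\langle x|\bar\rho|x\rangle$. They lie in
$[-1,1]$ because $\pm\Delta_S\le\bar\rho$. This proves the first claim and
gives $R_S\le2\|\Delta_S\|_1$. Monotonicity follows as in
Lemma~\ref{s:readout}. For the bound on $P$, drop the middle term of
Eq.~\eqref{s:P} and rescale $O$ by $3^{(r+1)/2}M$.
\hfill$\blacksquare$

\textit{Proof of Theorem~\ref{thm:cost}.}

\textit{1. Below the edge.}
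By Theorem~\ref{thm:optimum} and its proof, which below the edge applies to
every target, it suffices to bound $\Preg$. Equation~\eqref{eq:pauli} gives
\[
 \chi_{00}=\lambda_0,\qquad\chi_{33}=\lambda_3,\qquad
 \chi_{03}=\chi_{30}=-2\sqrt{\lambda_0\lambda_3}\,(u-\tfrac12).
\]
On the cells in $S$, let $v$ be a string of symbols $0$ and $3$ that contains
$\lfloor r/2\rfloor$ symbols $3$. Let $v'$ be the string with the two symbols
exchanged. The observable
$O_0=Z_A\otimes(|v\rangle\langle v'|+|v'\rangle\langle v|)$ satisfies
\[
 \langle O_0\rangle=2(-1/\sqrt3)^{r+1}(\lambda_0\lambda_3)^{r/2}y_k^{(S)},
 \qquad\langle O_0^2\rangle\le2\lambda_3^{\lfloor r/2\rfloor}.
\]
Rescale it to have mean $y_k^{(S)}$. Since $\lambda_3\asymp g^2$, the result
has norm at most $Cg^{-r}\le T^{r+1}$ and second moment at most
$Cg^{-2\lceil r/2\rceil}$. This proves the lower bound in (a).

The $(0,0)$ entry of $\Ein[(u-\frac12)\chi(u)]$ vanishes, and all its other
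entries are $O(g)$. The register is a product over cells, so
$\|\Delta_S\|_1\le Cg^r$. Lemma~\ref{s:single} gives the upper bound in (a).

\textit{2. Above the edge.}
The target is an innovation target at lag $\max S$. Part (b) follows from
Eq.~\eqref{s:nosignal} and Lemma~\ref{s:single}.

\textit{3. Arbitrary reservoirs.}
Lemma~6 of Ref.~\cite{benaroya} states that any map $f$ from $\{\pm1\}^T$ to
$N$-qubit density matrices obeys
\[
 \sum_S\vartheta^{|S|}\|\widehat f(S)\|_1^2\le2^{2\vartheta N},\qquad
 0\le\vartheta\le1,
\]
where $\widehat f(S)=\E[b_Sf(b)]$. Apply it with $\vartheta=1/N$ to the two
maps $f_\pm=\E[\rho\mid b_0=\pm1,b_1,\ldots,b_T]$. Since
$\Delta_S=[\widehat f_+(S)-\widehat f_-(S)]/2$, we obtain
$\sum_{|S|=r}\|\Delta_S\|_1^2\le4N^r$. There are $\binom Tr$ sets $S$, so
Cauchy--Schwarz and Lemma~\ref{s:single} prove (c).

\textit{4. States of a free reservoir.}
We use the description of fermionic linear optics in Ref.~\cite{knill}. Let
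$m_1,\ldots,m_{2N}$ be the Majorana operators. Hamiltonians in the real span
of the $m_a$ and $\ii m_am_b$ generate the spinor representation of
$\operatorname{Spin}(2N+1)$. Let $\mathcal O$ be the orbit of the vacuum,
taken up to phase. This is the highest-weight orbit, so it is compact and,
after normalization, invariant under the complexified group. In particular,
it is invariant under $e^{tZ_A}$ for real $t$. Letting $t\to\pm\infty$ shows
that a measurement of $Z_A$ leaves the state in $\mathcal O$.

The group contains all rotations of $A$, since $X_A=m_1$ and $Y_A=m_2$. A
reset is a measurement of $Z_A$ followed by such a rotation. Resets and
quadratic evolution therefore preserve mixtures of states in $\mathcal O$.
Every pure product state belongs to $\mathcal O$. Indeed, one can prepare
each factor on $A$ and move it through empty sites by fermionic swaps,
starting with the last site~\cite{brod}. Thus $\rho_k$ is a mixture of states
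in $\mathcal O$ for every input history. With the echo-state property, the
stationary state is a limit of such mixtures, and so is one as well.

\textit{5. Reduction to a classical memory.}
Up to a sign, every group element is generated by a Hamiltonian whose
$N(2N+1)$ coefficients are bounded by $\pi$. Round these coefficients to
precision $T^{-r}N^{-2}$. This approximates $\mathcal O$, to trace distance
$O(T^{-r})$, by states labeled with $O(N^2\log T)$ bits. Hence $\rho_k$ is
within $O(T^{-r})$ of the output of a fixed preparation channel applied to an
input-dependent random label.

Append $b_0$ to that label, call the result $x$, and let $n'=O(N^2\log T)$ be
its length in bits. Because $R_S$ is a supremum over $\|O\|\le1$, the rounding
changes it by $O(T^{-r})$. Its monotonicity under channels then gives
\begin{equation}
 R_S\le\sum_x\Pr(x)\,\E[b_S\mid x]^2+CT^{-r}.
 \label{s:classical}
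\end{equation}
Let $f_x$ be the density of $(b_1,\ldots,b_T)$ given $x$, relative to the
uniform law. It has mean one, is at most $1/\Pr(x)$, and satisfies
$\widehat f_x(S)=\E[b_S\mid x]$. The Bonami--Beckner
inequality~\cite{odonnell} gives
\[
 \sum_S\vartheta^{|S|}\widehat f_x(S)^2
 \le\big(\E f_x^{1+\vartheta}\big)^{2/(1+\vartheta)}\le\Pr(x)^{-2\vartheta}.
\]
For $\vartheta\le1/2$, concavity bounds the average of the right-hand side
over $x$ by $2^{2\vartheta n'}$. Take $\vartheta=1/n'$ and sum
Eq.~\eqref{s:classical} over $|S|=r$. This yields
\[
 \sum_{|S|=r}R_S\le4(n')^r+C\le C(N^2\log T)^r .
\]
Dividing by $\binom Tr$ and applying Lemma~\ref{s:single} proves (d).
\hfill$\blacksquare$

\end{document}
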